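\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title{\textbf{The cost of the exponent in extended Bregman estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cross term of an ordinary Bregman divergence is an expectation, and can be estimated by a sample mean. The extended Bregman divergence of Basak and Basu raises both densities to a power $k$, and loses this property. We determine the cost. Consider finite models of bounded densities, with no restriction on the true density. For every $k\ne1$ and every strictly convex differentiable generator that is finite at zero, we find the least constant $C$ such that some estimator comes within $C$ times the divergence of the best fitting model density. The remainder must vanish uniformly over true densities and over models of a given size and bound. We then minimize this constant over all such generators. The minimum is attained by an $S$-divergence. It lies between $1+\frac56(1/k-1)$ and $1/k$ when $k<1$, and between $(k+1)/2$ and $k$ when $k>1$. As $k\to\infty$ it equals $\kappa k+O(1)$, with $\kappa=0.8145\ldots$. Thus no choice of generator or estimator removes the cost of the exponent. In particular, a GSB divergence with negative $\beta$ never has a smaller constant than the $S$-divergence that it modifies.
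\end{abstract}

\section{Introduction}

Robust inference starts from the premise that the model is only approximately true. A minimum divergence procedure therefore aims at the model density that is closest to the true density $g$. How nearly this aim can be met from a sample, when nothing is assumed about $g$, depends on the divergence.

For the density power divergence of \cite{BHHJ}, and for other ordinary Bregman divergences, two model densities can be compared through an expectation under $g$. Basak and Basu \cite{BB} enlarged this class to the extended Bregman divergences
\begin{equation}\label{D}
D(g,f)=\int\left\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\psi'(f^k)\right\}d\mu ,\qquad k>0 .
\end{equation}
These include the $S$-divergences of \cite{GHMBP} and the three-parameter generalized $S$-Bregman (GSB) family. The minimum GSB divergence estimator is shown in \cite{BB} to be consistent for the best fitting parameter at a fixed discrete distribution, under regularity conditions. Continuous models are treated in \cite{BB2}. When $k\neq1$ the cross term in (\ref{D}) is not an expectation, and the method depends on an estimate of $g$. It is natural to ask whether a better estimator, or a better generator $\psi$, could restore a guarantee that is uniform in $g$.

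Recent work on related divergence families concerns breakdown points and their trade-off with asymptotic variance \cite{RSGB,RBGB}. Our question is closer to the study of oracle inequalities. For the total variation distance, an estimator with values in the model can come within three times the best fit \cite{Y,DL}, and the factor three is optimal \cite{BKM}; see \cite{AACS,KST} for recent algorithms. Oracle inequalities for the Hellinger, $L_p$ and other losses are given in \cite{BBS,Ba}. The closest earlier result is that of Modak, Balakrishnan and Suresh \cite{MBS}. For two candidate densities and the squared Hellinger distance, which is (\ref{D}) with $\psi(u)=u^2$ and $k=1/2$, they show that the factor is at least $2+\sqrt2$, while a test of Baraud gives $3+2\sqrt2$. In these works the loss is given in advance. Our main purpose is to optimize over the loss as well as the estimator, and so to isolate the cost that is due to the exponent alone.

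Section 2 defines the oracle constant and bounds it from below. Section 3 constructs an estimator that attains the bound. Section 4 minimizes the constant over generators and treats the GSB family. Section 5 contains concluding remarks, and the longer proofs are in the Appendix. The results, for finite models of bounded densities and $k\ne1$, are as follows.
\begin{enumerate}
\item We find the exact oracle constant for every generator. When it is finite, it is attained without smoothing, with a sample size logarithmic in the size of the model.
\item Among all generators, the least constant is attained by a pure power, that is, by an $S$-divergence.
\item With $K=\max(k,1/k)$, this least constant lies strictly between $(K+1)/2$ and $K$. We sharpen the lower bound for $k<1$, and determine the constant up to a bounded additive error for $k>1$.
\item The bounded influence region of the GSB family contains divergences for which no finite constant is possible. Negative values of $\beta$, which are favoured by the simulations of \cite{BB}, never reduce the constant.
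\end{enumerate}

\section{The extended Bregman divergence and its oracle constant}

A \emph{generator} is a continuous, strictly convex function $\psi:[0,\infty)\to\mathbb R$ that is differentiable on $(0,\infty)$. Write
\[
\xi(a)=\psi'(a^k),\qquad d(t,a)=\psi(t^k)-\psi(a^k)-\xi(a)(t^k-a^k),
\]
so that $D(g,f)=\int d(g,f)\,d\mu\in[0,\infty]$. If $\psi'(0)=-\infty$, we put $d(0,0)=0$ and $d(t,0)=\infty$ for $t>0$. Otherwise we subtract an affine function from $\psi$, which does not change $d$, so that $\psi(0)=\psi'(0)=0$. We then call $\psi$ \emph{normalized}.

An $(M,H)$-\emph{model} is a set $\mathcal F=\{f_1,\ldots,f_M\}$ of $M\ge2$ probability densities on a $\sigma$-finite measure space $(\mathcal X,\mu)$, all bounded by $H$. The observations $X_1,\ldots,X_n$ are independent with an arbitrary density $g$. An estimator $\hat f$ takes values in $\mathcal F$ and may be randomized. Call $C\ge1$ \emph{attainable} if, for all $M$, $H$ and $\epsilon>0$, there is an $n$ such that every $(M,H)$-model has an estimator with
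\[
P_g\Big\{D(g,\hat f)\le C\min_{f\in\mathcal F}D(g,f)+\epsilon\Big\}\ge1-\epsilon\qquad\text{for all }g .
\]
The \emph{oracle constant} $C(\psi,k)$ is the infimum of the attainable constants, and is $\infty$ if there are none. If $k=1$ and $\psi'(0)$ is finite, Hoeffding's inequality shows that the ordinary minimum Bregman divergence estimator attains $C=1$. From now on $k\ne1$.

A sample reveals local averages of $g$, but not its oscillations on a very fine scale. To describe these, call $(S,T)$ a \emph{matched pair} if $S$ and $T$ are non-negative random variables with finitely many values and $ES=ET$. Define
\begin{equation}\label{Gamma}
\Gamma(\psi,k)=\sup\frac{E\,d(S,b)+E\,d(T,a)}{E\,d(S,a)+E\,d(T,b)},
\end{equation}
where the supremum is over matched pairs and distinct $a,b>0$. The denominator is positive, because $S\equiv a$ and $T\equiv b$ do not form a matched pair. With $x=ES^k$ and $y=ET^k$, the numerator minus the denominator is
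\begin{equation}\label{diff}
\{\xi(b)-\xi(a)\}(y-x).
\end{equation}
Since $k\ne1$, a matched pair can have $x\ne y$. Hence $\Gamma(\psi,k)>1$.

\begin{theorem}\label{lower}
Let $k\ne1$ and $1\le C<\Gamma(\psi,k)$. There are $H$ and $\delta>0$ with the following property. For every $n$ there is a $(2,H)$-model on a finite set, with $\mu$ a multiple of counting measure, in which every estimator satisfies
\[
P_g\Big\{D(g,\hat f)>C\min_{f\in\mathcal F}D(g,f)+\delta\Big\}\ge\frac13
\]
for some density $g\le H$.
\end{theorem}

An upper bound on $\Gamma$ can be restated as a strengthened Jensen inequality. The advantage of this form is that it is linear in $\psi$.

\begin{lemma}\label{jensen}
Let $\psi$ be normalized and $c>0$. For a given matched pair, the ratio in (\ref{Gamma}) is at most $1+1/c$ for all $a,b$ if and only if
\begin{equation}\label{J}
E\psi(S^k)+E\psi(T^k)\ \ge\ \psi\big([x+c(x-y)]_+\big)+\psi\big([y+c(y-x)]_+\big).
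\end{equation}
Thus $\Gamma(\psi,k)\le1+1/c$ if and only if (\ref{J}) holds for all matched pairs.
\end{lemma}

\begin{proof}
Let $\ell_a$ be the tangent to $\psi$ at $a^k$, so that $d(t,a)=\psi(t^k)-\ell_a(t^k)$. Let $V$ be the left side of (\ref{J}). The bound on the ratio reads
\[
c\{V-\ell_b(x)-\ell_a(y)\}\le(1+c)\{V-\ell_a(x)-\ell_b(y)\},
\]
which holds trivially when $a=b$. It rearranges to $\ell_a(x+c(x-y))+\ell_b(y+c(y-x))\le V$. Finally, $\sup_{a>0}\ell_a(v)=\psi([v]_+)$ for every real $v$.
\end{proof}

A \emph{basic pair} consists, in either order, of the constant $pw^{1/k}$ and a variable equal to $w^{1/k}$ with probability $p$ and to zero otherwise. Here $w>0$ and $0<p<1$. For a basic pair, (\ref{J}) becomes
\begin{equation}\label{basic}
p\psi(w)+\psi(p^kw)\ \ge\ \psi\big(w[p+c(p-p^k)]_+\big)+\psi\big(w[p^k+c(p^k-p)]_+\big).
\end{equation}

\section{An estimator attaining the lower bound}

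Suppose that $C=\Gamma(\psi,k)$ is finite. Although $D(g,f_i)-CD(g,f_j)$ is not an expectation under $g$, it can be bounded above by one. Call a probability vector $\pi=(\pi_{ij})_{i,j\le M}$ \emph{balanced} if its entries are positive and its two marginals coincide.

\begin{proposition}\label{scores}
Let $k\ne1$ and $C=\Gamma(\psi,k)<\infty$. There are constants $R_0$ and $Q$, depending only on $\psi,k,H$, such that the following holds. Put $e_R=QR^{-k/(1-k)}$ if $k<1$, and $e_R=0$ if $k>1$. For every $(M,H)$-model, $R\ge R_0$ and balanced $\pi$, there are functions $Z^\pi_{ij}:\mathcal X\to[-R,3R]$, jointly measurable in $(\pi,x)$, with
\begin{align}
D(g,f_i)&\le C\,D(g,f_j)+E_gZ_{ij}^\pi(X)&&\text{for all }g,i,j,\label{Z1}\\
\sum_{i,j}\pi_{ij}Z^\pi_{ij}(x)&\le e_R&&\text{for all }x.\label{Z2}
\end{align}
\end{proposition}

We update $\pi$ after each observation, combining exponential weights \cite{CL} with matrix balancing \cite{O}. Multiplicative weights are also used, for total variation, in \cite{AACS}. Let $\tau=R^{-1}\sqrt{(\log M)/n}$. For an $M\times M$ matrix $W$, define
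\begin{equation}\label{Phi}
\Phi(W)=\min_{v\in\mathbb R^M,\ v_1=0}\ \log\sum_{i,j}\exp(\tau W_{ij}+v_j-v_i).
\end{equation}
The sum is strictly convex and coercive in $v$, so the minimizer $v(W)$ is unique and continuous in $W$. Let $\pi(W)$ be the probability vector proportional to the summands at $v(W)$. The first order conditions say that $\pi(W)$ is balanced. Starting from $W^0=0$, put
\[
W^l_{ij}=W^{l-1}_{ij}+Z_{ij}^{\pi(W^{l-1})}(X_l),\qquad l=1,\ldots,n .
\]
The estimator is $\hat f=f_{\hat\imath}$, where $\hat\imath$ is the first index minimizing $v_i(W^n)$.

\begin{theorem}\label{upper}
Let $k\ne1$ and $\Gamma(\psi,k)<\infty$. There is a constant $Q'$, depending only on $\psi,k,H$, with the following property. For every $(M,H)$-model, every $n$ and every $\epsilon\in(0,1)$, one can choose $R$ so that, for every density $g$, with probability at least $1-\epsilon$,
\[
D(g,\hat f)\le\Gamma(\psi,k)\min_{f\in\mathcal F}D(g,f)+Q'\left(\frac{\log(M/\epsilon)}{n}\right)^{\min(k,1)/2}.
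\]
\end{theorem}

Theorems \ref{lower} and \ref{upper} give
\[
C(\psi,k)=\Gamma(\psi,k)\qquad\text{for every generator $\psi$ and every }k\ne1 .
\]
In particular, many candidate densities require no larger constant than two. The upper bound also extends to compact parametric models.

\begin{corollary}\label{param}
Let $k\ne1$ and $C(\psi,k)<\infty$. Let $\Theta\subset\mathbb R^p$ be compact, and let the densities $f_\theta$ be bounded and continuous in $\theta$ for the supremum norm. For every $\epsilon>0$ and all large $n$ there is an estimator $\hat\theta$ such that, for every $g$, with probability at least $1-\epsilon$,
\[
D(g,f_{\hat\theta})\le\{C(\psi,k)+\epsilon\}\inf_\theta D(g,f_\theta)+\epsilon .
\]
\end{corollary}

\section{The best generator for a given exponent}

The generator $u^r$, $r>1$, gives a multiple of the $S$-divergence with $A=k$, $B=k(r-1)$ and $\alpha=kr-1$. We index this family by $(A,B)$ and do not require $\alpha\le1$. When $\alpha>0$, only basic pairs matter.

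\begin{proposition}\label{power}
Let $k\ne1$, $r>1$ and $kr>1$. Then $C(u^r,k)$ is finite. It equals $1+1/c$, where $c$ is the largest number such that
\begin{equation}\label{P}
p+p^{kr}\ \ge\ [p+c(p-p^k)]_+^r+[p^k+c(p^k-p)]_+^r\qquad\text{for all }0<p<1 .
\end{equation}
\end{proposition}

We now come to the main result. Let
\[
C_*(k)=\inf_\psi C(\psi,k),\qquad \kappa=\max_{s>0}\frac{2(1-e^{-s})^2}{s}=0.8145\ldots,
\]
where the infimum is over all generators.

\begin{theorem}\label{main}
Let $k\ne1$.
\begin{enumerate}
\item[(a)] There is an $r>\max(1,1/k)$ with $C_*(k)=C(u^r,k)$. That is, the least oracle constant is attained by an $S$-divergence with $\alpha>0$ and $B>0$.
\item[(b)] If $k<1$, then
\[
1+\frac56\Big(\frac1k-1\Big)<C_*(k)<\frac1k .
\]
\item[(c)] If $k>1$, then
\[
\frac{k+1}2<C_*(k)<k\qquad\text{and}\qquad \kappa k-1<C_*(k)\le C(u^2,k)<\kappa k+2 .
\]
\end{enumerate}
\end{theorem}

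By part (a), the optimization over all generators and all estimators reduces to finding the largest $c$ for which (\ref{P}) holds for some $r$. By part (c), the $S$-Hellinger distance $\int(g^k-f^k)^2$ is optimal for $k>1$ up to a bounded additive error. For $k<1$ the quadratic generator can be far from optimal. At $k=1/2$, letting $p\to0$ in (\ref{basic}) recovers the Hellinger lower bound $2+\sqrt2$ of \cite{MBS}, whereas the best generator has a constant below $2$.

\subsection{Special cases}

The GSB divergence has exponent $k=A=1+\lambda(1-\alpha)$ and generator $e^{\beta u}+u^r/B$, where $B=1+\alpha-A$ and $r=(1+\alpha)/A$. When $B=0$, the second term is read as $A^{-1}u\log u$. Denote its oracle constant by $C_{\alpha,\lambda,\beta}$.

\begin{corollary}\label{gsb}
Let $A>0$, $A\ne1$ and $\alpha>-1$.
\begin{enumerate}
\item[(a)] If $\beta<0$, then $C_{\alpha,\lambda,\beta}\ge C_{\alpha,\lambda,0}$.
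\item[(b)] If $\beta>0$, then $C_{\alpha,\lambda,\beta}\ge\max(A,1/A)>C_*(A)$.
\item[(c)] Suppose that $\alpha>0$, and that $\beta=0$ or $A>1/2$. Then $C_{\alpha,\lambda,\beta}$ is finite if and only if $B>0$.
\end{enumerate}
\end{corollary}

All the triplets in part (c) lie in the bounded influence region $\mathbb S_1\cup\mathbb S_4$ of \cite{BB}. Those with $\lambda(1-\alpha)\ge\alpha$ nevertheless admit no finite constant.

Table \ref{tab} collects some values. For its third row, dropping the positive parts shows that (\ref{P}) holds with $c=1$, since $4p(1-p)\le1$. Taking $p=1/2$ shows that it fails for $c>1$.

\begin{table}[h]
\centering
\caption{Oracle constants of some extended Bregman divergences}\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
Generator & Exponent & Oracle constant\\
\hline
Any with $\psi'(0)>-\infty$ & $k=1$ & $1$\\
Any with $\psi'(0)=-\infty$ & $k\ne1$ & $\infty$\\
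$u^2$ & $k=2$ & $2$\\
$u^2$, or the best generator & $k\to\infty$ & $\kappa k+O(1)$\\
The best generator & $k=1/2$ & between $11/6$ and $2$\\
\hline
\end{tabular}
\end{table}

The theory in \cite{BB} uses counting measure. Dividing $\mu$ by $w$ multiplies all densities by $w$, and an $S$-divergence by $w^\alpha$. For $S$-divergences, Theorem \ref{lower} therefore holds for counting measure itself, with $\delta$ replaced by a fixed multiple of $H^\alpha$, where $H$ is now the largest model probability. By the same scaling, $Q'$ in Theorem \ref{upper} can be taken proportional to $H^\alpha$. So the same constant is optimal for discrete models when the remainder is measured in this unit.

\section{Concluding remarks}

An exponent $k\ne1$ costs a factor of order at least $\max(k,1/k)$ in the fit that can be guaranteed. The generator affects this factor, but nothing is gained by going beyond the $S$-divergences.

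These are worst case statements, in which each procedure is judged by its own divergence. They do not conflict with consistency at a fixed $g$, or with the gains in mean square error reported in \cite{BB} for a particular Poisson mixture. A particular model, or a smoothness assumption on $g$, may allow a smaller constant. We have not found the optimal power $r$ in closed form, and we do not claim that the remainder in Theorem \ref{upper} has the best rate.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{lower}}

We use the birthday argument, as in \cite{BKM,MBS}. Choose $a,b,S,T$ for which the numerator $N_1$ and denominator $N_0$ of (\ref{Gamma}) satisfy $N_1>CN_0$. The common mean is positive, since otherwise $N_1=N_0$. Perturb the probabilities to rational values and rescale $T$ to keep the means equal. The strict inequality survives a small perturbation. We may thus assume that $S$ and $T$ are uniform on lists $(s_z)$ and $(t_z)$ indexed by $z\in\mathbb Z_q$, with common mean $t$.

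Let $1/m$ be a large integer and $N=3n^2$. The sample space consists of the points $(j,l,z)\in\{0,1\}\times\{1,\ldots,N\}\times\mathbb Z_q$ and a further set $U$ of $Nq/m$ points. Every point has measure $m/(Nq)$, so $\mu(U)=1$. For $i\in\{0,1\}$ and $\omega=(\omega_{jl})\in\mathbb Z_q^{2N}$, define
\[
f_i(j,l,z)=\begin{cases}a,&j=i,\\ b,&j\ne i,\end{cases}\qquad
g_{i,\omega}(j,l,z)=\begin{cases}s_{z+\omega_{jl}},&j=i,\\ t_{z+\omega_{jl}},&j\ne i.\end{cases}
\]
On $U$ put $f_i=1-m(a+b)$ and $g_{i,\omega}=1-2mt$. These are probability densities, bounded by an $H$ that does not depend on $n$. Moreover,
\[
D(g_{i,\omega},f_i)=mN_0+d_m,\qquad D(g_{i,\omega},f_{1-i})=mN_1+d_m,
\]
where $d_m=d(1-2mt,1-m(a+b))$. Since $\psi'$ is continuous at $1$, we have $d_m=o(m)$. Fix $m$, independently of $n$, so that $2\delta=m(N_1-CN_0)-(C-1)d_m$ is positive. Under $g_{i,\omega}$, the event in the theorem occurs whenever $\hat f=f_{1-i}$.

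Draw $\omega$ uniformly and then sample from $g_{i,\omega}$. Each block $(j,l)$ has probability $mt/N\le1/(2N)$, whatever $i$ and $\omega$ are. Condition on the block, or the point of $U$, in which each observation falls. If no block contains two observations, their $z$-coordinates are independent and uniform, for both values of $i$. Some block contains two observations with probability at most $n^2/N=1/3$. The two laws of the sample are therefore within $1/3$ in total variation. The two average error probabilities sum to at least $2/3$, so some $g_{i,\omega}$ has error probability at least $1/3$. \qed

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{nec}
If $k\ne1$ and $\Gamma(\psi,k)<\infty$, then $\psi'(0)>-\infty$. After normalization, $\psi'$ is unbounded, and for each $H$ there is a $Q_0$ with $a^k\xi(a)\le Q_0a$ on $[0,H]$.
\end{lemma}

\begin{proof}
Suppose that $\psi'(0)=-\infty$. Fix $b$ and a basic pair, and let $a\to0$. Then $E\,d(S,a)\sim|\xi(a)|x$, so by (\ref{diff}) the ratio in (\ref{Gamma}) tends to $y/x$. With a suitable order of the pair this is $p^{-|k-1|}$, which is unbounded. Hence $\psi'(0)$ is finite, and (\ref{basic}) holds for some $c>0$.

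The linear function $u$ violates (\ref{basic}): the two expressions in square brackets sum to $p+p^k$, and one of them is negative for small $p$. If $\psi'$ were bounded, dividing (\ref{basic}) by $w$ and letting $w\to\infty$ would give (\ref{basic}) for this linear function. So $\psi'$ is unbounded.

The last claim is immediate for $k>1$. For $k<1$, take $w=1$ and $p$ so small that $p\le p^k/2$. Then (\ref{basic}) gives
\[
p\psi(1)\ge\psi\big((1+c/2)p^k\big)-\psi(p^k)\ge(c/2)\,p^k\xi(p).
\]
This proves the claim near zero, and continuity gives the rest.
\end{proof}

For normalized $\psi$ with $\psi'$ unbounded, and for $C>1$, put $\eta(a)=d(0,a)=a^k\xi(a)-\psi(a^k)$. For $a,b,t\ge0$ define
\begin{equation}\label{L}
L_{a,b}(t)=d(t,a)-Cd(t,b)=\{C\xi(b)-\xi(a)\}t^k-(C-1)\psi(t^k)+\eta(a)-C\eta(b).
\end{equation}
This is bounded above in $t$. Its least concave majorant on $[0,\infty)$ is $\bar L_{a,b}(t)=\sup EL_{a,b}(S)$, the supremum being over finitely valued $S\ge0$ with mean $t$. By (\ref{Gamma}) and the continuity of $d$,
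\begin{equation}\label{two}
\Gamma(\psi,k)\le C\quad\Longleftrightarrow\quad \bar L_{a,b}(t)+\bar L_{b,a}(t)\le0\ \text{ for all }a,b,t\ge0 .
\end{equation}
The next lemma passes from two densities to many. It uses the product form of the cross term in (\ref{D}) and the classical exchange argument for rearrangements \cite{Lo}.

\begin{lemma}\label{cyc}
If $\Gamma(\psi,k)\le C$, $\pi$ is balanced and $a_1,\ldots,a_M\ge0$, then $\sum_{i,j}\pi_{ij}\bar L_{a_i,a_j}(t)\le0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Fix $t$. By (\ref{L}), $\bar L_{a,b}(t)-\eta(a)+C\eta(b)$ is a supremum of affine functions of $C\xi(b)-\xi(a)$, and so is convex in that quantity. Since $\xi$ is increasing, it follows that
\[
\bar L_{a,b}(t)+\bar L_{a',b'}(t)\le\bar L_{a,b'}(t)+\bar L_{a',b}(t)\qquad\text{if }a\le a',\ b\le b'.
\]
Let $b_1\le\cdots\le b_m$ and let $\sigma$ be a permutation. Repeated exchanges give
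\[
\sum_i\bar L_{b_i,b_{\sigma(i)}}(t)\le\sum_i\bar L_{b_i,b_{m+1-i}}(t).
\]
The right side is non-positive, by (\ref{two}) applied to the terms $i$ and $m+1-i$. So the sum of $\bar L_{a_i,a_j}(t)$ over the edges of any directed cycle, including a loop, is non-positive. A balanced $\pi$ is a circulation, and hence a non-negative combination of directed cycles.
\end{proof}

\subsection{Proof of Proposition \ref{scores}}

All constants depend only on $\psi,k,H$, and $a,b$ range over $[0,H]$. By Lemma \ref{nec}, $0\le\eta(a)\le Q_0a$, and there is an $H_1$ with $(C-1)\xi(H_1)\ge C\xi(H)$. Every $L_{a,b}$ is non-increasing on $[H_1,\infty)$, so
\[
L_{a,b}(t)\le L_{a,b}(0)+C\xi(b)\min(t,H_1)^k .
\]
Put $R_1=C\xi(H)H_1^{k-1}$. For $R\ge R_1$ we obtain
\begin{equation}\label{cap}
L_{a,b}(t)\le L_{a,b}(0)+Rt+e_Rb\qquad(t\ge0).
\end{equation}
For $k>1$ this is immediate. For $k<1$ it holds with $Q=(CQ_0)^{1/(1-k)}$, because $\zeta t^k-Rt\le\zeta^{1/(1-k)}R^{-k/(1-k)}$ for $\zeta\ge0$, and $\xi(b)\le Q_0b^{1-k}$. Integrating (\ref{cap}) with $R=R_1$ gives
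\begin{equation}\label{crude}
D(g,f_i)\le CD(g,f_j)+Q_1,\qquad Q_1=Q_0+R_1+e_{R_1}.
\end{equation}

Let $I_{a,b}(z)=\sup_{t\ge0}\{L_{a,b}(t)-zt\}$, and note that $I_{a,b}(z)\ge L_{a,b}(0)\ge-CQ_0b$. We claim that, for a constant $Q_2$ and any $a_1,\ldots,a_M\in[0,H]$, there are $z_{ij}\in[-Q_2,R]$ with
\begin{equation}\label{slopes}
\sum\pi_{ij}z_{ij}\le0,\qquad\sum\pi_{ij}I_{a_i,a_j}(z_{ij})\le e_R\sum\pi_{ij}a_j .
\end{equation}

Each $\bar L_{a,b}$ is continuous; at zero this follows from (\ref{cap}). It has the same maximum as $L_{a,b}$, attained in $[0,H_1]$, and so it is non-increasing on $[H_1,\infty)$. Hence $\sum\pi_{ij}\bar L_{a_i,a_j}$ attains its maximum at some $t_*\in[0,H_1]$. If $t_*>0$, choose supergradients $z_{ij}$ of the functions $\bar L_{a_i,a_j}$ at $t_*$ with $\sum\pi_{ij}z_{ij}=0$. If $t_*=0$, take the right derivatives. Their weighted sum is non-positive and all weights are positive, so they are finite. In both cases Lemma \ref{cyc} gives
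\[
\sum\pi_{ij}I_{a_i,a_j}(z_{ij})\le\sum\pi_{ij}\{\bar L_{a_i,a_j}(t_*)-z_{ij}t_*\}\le0 .
\]
The supergradient inequality at $2H_1$ gives
\[
z_{ij}\ge-\{\max L_{a_i,a_j}-L_{a_i,a_j}(2H_1)\}/H_1\ge-Q_2 .
\]
Now replace each $z_{ij}>R$ by $R$. By (\ref{cap}), this increases $I_{a_i,a_j}(z_{ij})$ by at most $e_Ra_j$. The claim follows.

The function $I_{a,b}(z)$ is jointly lower semicontinuous. The solutions of (\ref{slopes}) therefore form a non-empty compact set with closed graph over $(\pi,a_1,\ldots,a_M)$, and the lexicographically least solution is a Borel function of these variables. Apply it with $a_i=f_i(x)$ to obtain $z_{ij}(x)$, and put
\[
Y_{ij}(x)=z_{ij}(x)+\int I_{f_i,f_j}(z_{ij})\,d\mu .
\]
The integrals are finite, by the lower bound on $I$, (\ref{slopes}) and the positivity of $\pi$. Integrating $d(g,f_i)\le Cd(g,f_j)+z_{ij}g+I_{f_i,f_j}(z_{ij})$ shows that $Y$ satisfies (\ref{Z1}). By (\ref{slopes}) it satisfies (\ref{Z2}).

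Take $R_0=\max(R_1,Q_1,Q_2+CQ_0)$. For $R\ge R_0$, we have $Y_{ij}\ge-R$, and the oscillation of $Y_{ij}$ is at most $2R$. Put $Z^\pi_{ij}=\min(Y_{ij},3R)$, which preserves (\ref{Z2}). If the truncation changes $Y_{ij}$ anywhere, then $Z^\pi_{ij}\ge R\ge Q_1$ everywhere, and (\ref{Z1}) follows from (\ref{crude}). \qed

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{param}}

Use $v(W^{l-1})$ as a trial vector in the definition of $\Phi(W^l)$. With $\pi=\pi(W^{l-1})$, Hoeffding's lemma and (\ref{Z2}) give
\[
\Phi(W^l)-\Phi(W^{l-1})\le\log\sum\pi_{ij}e^{\tau Z^\pi_{ij}(X_l)}\le\tau e_R+2\tau^2R^2 .
\]
Also $\Phi(0)\le2\log M$. By the choice of $\hat\imath$, we have $\tau W^n_{\hat\imath j}\le\Phi(W^n)$ for every $j$. Hence
\[
W^n_{\hat\imath j}/n\le e_R+4R\sqrt{(\log M)/n}.
\]
Put $\Delta=\log(M/\epsilon)/n$. Apply the Azuma--Hoeffding inequality to the increments of $W_{ij}$, which lie in an interval of length $4R$. By (\ref{Z1}) and a union bound over the $M^2$ pairs, with probability at least $1-\epsilon$,
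\[
D(g,f_i)\le CD(g,f_j)+W^n_{ij}/n+4R\sqrt\Delta\qquad\text{for all }i,j .
\]
For $i=\hat\imath$ the remainder is at most $e_R+8R\sqrt\Delta$. If $k>1$, take $R=R_0$. If $k<1$ and $\Delta\le1$, take $R=R_0\Delta^{-(1-k)/2}$. If $k<1$ and $\Delta>1$, use (\ref{crude}). This proves the theorem.

For the corollary, note that
\[
D(g,f')\le D(g,f)+\|\eta(f')-\eta(f)\|_1+\int g^k|\xi(f')-\xi(f)|\,d\mu .
\]
Since $\eta(f_\theta)\le Q_0f_\theta$, generalized dominated convergence shows that $\theta\mapsto\eta(f_\theta)$ is continuous in $L_1$. If $k<1$, H\"older's inequality bounds the last integral by $\|\xi(f')-\xi(f)\|_{1/(1-k)}$. The map $\theta\mapsto\xi(f_\theta)$ is continuous in this norm, by the same argument and Lemma \ref{nec}. If $k>1$, then $t^k$ is at most a constant times $t+d(t,a)$ for $a\le H$, because $\psi'$ is unbounded. The last integral is then at most a constant times $\|\xi(f')-\xi(f)\|_\infty\{1+D(g,f)\}$.

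In either case, compactness gives for each $\epsilon'>0$ a finite subset of $\Theta$ that contains, for every $\theta$, a point $\theta'$ with $D(g,f_{\theta'})\le(1+\epsilon')D(g,f_\theta)+\epsilon'$ for all $g$. Apply Theorem \ref{upper} to this subset. \qed

\subsection{Proof of Proposition \ref{power}}

Inequality (\ref{P}) is (\ref{basic}) for $u^r$, so it is necessary for $\Gamma\le1+1/c$. Conversely, assume (\ref{P}), and put $C=1+1/c$ and $m=kr$. Thus $m>\max(1,k)$. By (\ref{L}), $L_{a,b}(t)-L_{a,b}(0)$ has the form $\Lambda(t)=\zeta t^k-t^m/c$.

If $\zeta(k-1)\le0$, then $\Lambda$ is concave, and we put $s=0$. Otherwise $\Lambda(t)/t$ has a unique maximum at the point $s$ given by $(m-1)s^{m-k}=c\zeta(k-1)$, and $\Lambda''<0$ on $[s,\infty)$. In both cases $\bar L_{a,b}$ is the chord of $L_{a,b}$ on $[0,s]$, and equals $L_{a,b}$ on $[s,\infty)$.

Let $s'$ be the corresponding point for $L_{b,a}$. For $t\ge\min(s,s')$, the suprema defining $\bar L_{a,b}(t)$ and $\bar L_{b,a}(t)$ are attained by a basic pair or by two equal constants. Their sum is then non-positive, by (\ref{P}) and Lemma \ref{jensen}. On $[0,\min(s,s')]$ the sum is affine and non-positive at both ends. Hence $\Gamma\le C$ by (\ref{two}).

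It remains to prove finiteness. Let $G(p,c)$ be the right side of (\ref{P}). With $u=\max(p,p^k)$ and $v=\min(p,p^k)$,
\begin{equation}\label{G}
G(p,c)=\{u+c(u-v)\}^r+[v-c(u-v)]_+^r .
\end{equation}
The second term is non-increasing in $c$. Also $u^r\le p$, and $u-v=u(1-p^{|k-1|})$ is at most a constant times $u(1-p)$. Therefore
\begin{equation}\label{lip}
G(p,c')-G(p,c)\le Q_3(c'-c)\,p(1-p)\qquad(0\le c\le c'\le c+1),
\end{equation}
with $Q_3$ depending only on $k,r,c$. At $c=0$ the two sides of (\ref{P}) differ by $p-p^r$, which is at least a positive multiple of $p(1-p)$. So (\ref{P}) holds for some $c>0$. \qed

\subsection{Proof of Theorem \ref{main}}

Put $K=\max(k,1/k)$ and $h=K-1$. In (\ref{G}) we then have $v=u^K$.

\medskip\noindent\emph{Step 1: $C(u^r,k)<K$ for all large $r$.}
Take $c=1/h$. Then $G(p,c)=b^r+a^r$, where
\[
b=(Ku-u^K)/h,\qquad a=[Ku^K-u]_+/h .
\]
The weighted arithmetic--geometric mean inequality gives $Ku^K\le u+hu^{K+1}$, so $a\le u^{K+1}$. As a function of $u$, $b$ is strictly increasing on $[0,1]$, with $b(1)=1$, $b'(1)=0$, $b''(1)=-K$ and $b\le Ku/h$. Writing $u=e^{-y}$, we therefore have $-\log b\ge c_0\min(y,y^2)$ for some $c_0>0$.

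Let $y_0=2K/c_0$ and $r\ge\max\{y_0,2Ke^{(K+1)y_0}\}$. If $ry\ge y_0$, then $b^r\le u^{2K}$. If $ry<y_0$, then
\[
u^{Kr}(1-u^r)\ge e^{-(K+1)y_0}ry\ge2Ky\ge1-u^{2K}\ge b^r-u^{2K}.
\]
In both cases $a^r+b^r\le u^{2K}+u^{Kr}\le p^2+p^{kr}$. Thus (\ref{P}) holds at $c=1/h$ with a margin of $p(1-p)$. By (\ref{lip}) it holds for some $c>1/h$, and Proposition \ref{power} gives the claim.

\medskip\noindent\emph{Step 2: reduction to powers.}
Let $C(\psi,k)=1+1/c<K$, so that $c>1/h$. By Lemma \ref{nec} we may normalize $\psi$. We use a fixed point argument of Krein--Rutman type, in the spirit of the Hunt--Stein reduction to invariant procedures.

Let $\mathcal K$ be the set of convex non-decreasing functions $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(1)=1$, that satisfy (\ref{J}) for this $c$ and all matched pairs. It contains $\psi/\psi(1)$. It is convex, and closed under pointwise limits. The function $u+c(u-u^K)$ has value $1$ and derivative $1-ch<0$ at $u=1$. It therefore takes a value $\rho>1$ at some $u<1$, and (\ref{basic}) gives
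\begin{equation}\label{doub}
\varphi(\rho w)\le2\varphi(w)\qquad(w>0,\ \varphi\in\mathcal K).
\end{equation}
So the members of $\mathcal K$ are uniformly bounded on each compact interval. Being convex and non-decreasing, they are also uniformly Lipschitz there. Hence $\mathcal K$ is compact for locally uniform convergence.

Multiplying a matched pair by $s^{1/k}$ gives another matched pair. Consequently $u\mapsto\varphi(su)$ satisfies (\ref{J}) for all matched pairs whenever $\varphi$ does. Since (\ref{J}) is linear,
\[
(\mathcal T\varphi)(u)=\int_0^1\varphi(su)\,ds\Big/\int_0^1\varphi(s)\,ds
\]
defines a continuous map of $\mathcal K$ into itself. By the Schauder--Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point of $\mathcal T$ satisfies $\int_0^u\varphi=\nu u\varphi(u)$, where $\nu=\int_0^1\varphi\in(0,1/2]$. Solving this differential equation for $\int_0^u\varphi$ gives $\varphi(u)=u^r$ with $r=1/\nu-1\ge1$.

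Any such power that satisfies (\ref{P}) with $c>1/h$ has $r>\max(1,1/k)$. Indeed, $r=1$ was excluded in the proof of Lemma \ref{nec}. If $k<1$, divide (\ref{P}) by $p^{kr}$ and let $p\to0$. For $kr<1$ we get $(1+c)^r\le1$, which is false. For $kr=1$ we get $(1+c)^{1/k}\le2$, which is false because $c>1/h>k$. We have thus found $r>\max(1,1/k)$ with $C(u^r,k)\le C(\psi,k)$.

\medskip\noindent\emph{Step 3: the lower bound for powers when $k<1$.}
Let $\gamma=6/5$, and suppose that (\ref{P}) holds with $c=\gamma/h$. Then $r>K$ by Step 2. Put $p^k=e^{-y}$, keep only the first term in (\ref{G}), and divide by $p^{kr}$. This gives
\[
\log\big(1+e^{(r-K)y}\big)\ge r\log\big\{1+\gamma(1-e^{-hy})/h\big\}.
\]
The logarithm on the right vanishes at $y=0$. Its derivative is at least
\[
\gamma e^{-hy}/(1+\gamma y)\ge\gamma e^{-(h+\gamma)y}\ge\gamma e^{-\gamma Ky},
\]
so it is at least $(1-e^{-\gamma Ky})/K$. Taking $y=2/r$ and $x=K/r\in(0,1)$, we obtain
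\begin{equation}\label{num}
\log(1+e^{2-2x})\ge(1-e^{-2.4x})/x .
\end{equation}
Both sides are convex in $x$; the right side is $\int_0^{2.4}e^{-sx}ds$. Its tangents at $5/12$ and $1/2$ show that it is at least $2.15-1.53x$ and at least $2.07-1.35x$. At $x=0,\frac12,1$ the left side is less than $2.13$, $1.32$ and $0.70$ respectively. By convexity it lies strictly below the first line on $[0,\frac12]$, and strictly below the second on $[\frac12,1]$. This contradicts (\ref{num}). Hence $C(u^r,k)>1+5h/6$ for all $r>1$.

\medskip\noindent\emph{Step 4: the bounds for powers when $k>1$.}
Suppose first that (\ref{P}) holds with $c=2/h$. Take $p=e^{-1/k}$, so that $v=1/e$, and put $x=c(p-v)$. The inequality $p+x>1$ is equivalent to $(1+s)e^{-s}>1-s+2s/e$ at $s=1/k$. This is true, because the left side is strictly concave on $[0,1]$ and equality holds at both ends. Therefore (\ref{P}) gives
\[
p+v^r\ge(p+x)^r+[v-x]_+^r\ge p+x+v^r-re^{1-r}x .
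\]
This is impossible, since $re^{1-r}<1$. Hence $C(u^r,k)>(k+1)/2$.

Next suppose that (\ref{P}) holds with any $c>0$. Bound the two terms in (\ref{G}) below by their tangents at $c=0$, and divide by $p^r$. We get
\[
p^{1-r}-1\ge rc\,(1-p^h)(1-p^{h(r-1)}).
\]
The function $\chi(s)=(1-e^{-s})/s=\int_0^1e^{-st}dt$ is log-convex. The maximum defining $\kappa$ is attained at the positive root $s_0=1.256\ldots$ of $e^s=1+2s$, so $\kappa=2s_0\chi(s_0)^2$. Put $s=2s_0/r$ and $s'=2s_0-s$, and choose $p$ with $p^h=e^{-s}$. Then
\[
e^{s'/h}-1\ge c\,s'\,2s_0\,\chi(s)\chi(s')\ge c\,s'\kappa .
\]
Since $x/(e^x-1)\ge1-x/2$ for $x>0$, it follows that $1/c\ge\kappa(h-s'/2)\ge\kappa(h-s_0)$. As $\kappa(1+s_0)<2$, we conclude that $C(u^r,k)>\kappa k-1$ for all $r>1$.

For $r=2$, dropping the positive part in (\ref{G}) gives $G(p,c)\le p^2+p^{2k}+2c(1+c)(p-p^k)^2$. So (\ref{P}) holds if
\[
2c(1+c)\le\frac{1/p-1}{(1-p^h)^2}\qquad\text{for all }p .
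\]
With $p^h=e^{-s}$, the right side is at least $s/\{h(1-e^{-s})^2\}\ge2/(\kappa h)$. The value $c=1/(\kappa h+1)$ satisfies $c(1+c)\le1/(\kappa h)$. Hence $C(u^2,k)\le\kappa h+2<\kappa k+2$.

\medskip\noindent\emph{Step 5: the infimum is attained.}
By Steps 1 and 2, $C_*(k)<K$, and there are powers $r_j$ for which $C(u^{r_j},k)=1+1/c_j$ is less than $K$, non-increasing, and convergent to $C_*(k)$. By Steps 3 and 4, $c_j$ has a finite limit $c_*$. All these powers satisfy (\ref{J}) with $c_1>1/h$, so (\ref{doub}) gives $\rho^{r_j}\le2$ for a fixed $\rho>1$. Along a subsequence, $r_j\to r\ge1$. By continuity $u^r$ satisfies (\ref{J}) with $c_*$. As in Step 2, $r>\max(1,1/k)$, and so $C(u^r,k)=C_*(k)$. This proves (a). Parts (b) and (c) now follow from Steps 1, 3 and 4. \qed

\subsection{Proof of Corollary \ref{gsb}}

If $B\le0$, the generator has derivative $-\infty$ at zero for every $\beta$. All the constants are then infinite, by Lemma \ref{nec}. Suppose that $B>0$. Then $r>1$, and the normalized generator is
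\[
\psi(u)=e^{\beta u}-1-\beta u+u^r/B .
\]

If $\beta<0$, then $\psi(wu)/\psi(w)\to u^r$ as $w\to\infty$. The validity of (\ref{J}) for all matched pairs is preserved by dilations and pointwise limits. This gives (a).

If $\beta>0$, then $\psi$ grows exponentially and cannot satisfy (\ref{doub}). Its constant is therefore at least $K$. With Theorem \ref{main}, this gives (b).

It remains to prove finiteness in (c). For $\beta=0$ it is part of Proposition \ref{power}. Otherwise $2k>1$. By Proposition \ref{power} and Step 1 above, a single $c>0$ makes (\ref{J}) hold for $u^r$ and for all $u^j$, $j=2,3,\ldots$. For $\beta>0$, $\psi$ is a convergent positive combination of these powers, and so it satisfies (\ref{J}) too. For $\beta<0$, put $\varphi(u)=u^r+u^{\min(r,2)}$, which satisfies (\ref{J}). The ratio $\psi''/\varphi''$ is bounded away from zero and infinity on $(0,\infty)$. The corresponding functions $d$ are therefore within constant factors of each other, and (\ref{Gamma}) shows that $\Gamma(\psi,k)$ is finite. \qed

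\end{document}
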